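# Semiparametric Joint Modeling when the Longitudinal Surrogate Drives the Terminal Event: An Incompatibility and a Sharp Bound on the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The slope of glomerular filtration rate (GFR) serves as a surrogate in kidney disease trials because falling GFR leads to kidney failure. Kidney failure also ends the measurement of GFR. The semiparametric joint model of Wang, Zhou, Parast and Greene handles this termination by matching the ranks of event times across arms. We ask what rank matching estimates when the marker really does drive the event. We first show that the model then generally fails. In particular, a Brownian mixed-effects marker cannot both follow the model and satisfy Prentice's criterion if treatment affects the event. We then show that the estimator retains a guarantee. Suppose the event occurs when the marker reaches a threshold, and each patient's marker is either a Lévy process without upward jumps or a Brownian motion around a concave trend, with arbitrary differences between patients. If a fraction $F$ of controls has had the event, the rank-matched contrast is at most
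$$1+\frac{F\log(1/F)}{1-F}<2$$
times the true slope benefit. This holds for every effect size, and the constant is sharp for every $F$. The same argument places Lee's upper trimming bound within this factor of the truth. It also gives closed-form two-sided bounds on the slope effect that require one noisy reading per survivor and no regression model for the event.

*Keywords*: artificial censoring; first-passage time; joint modeling; surrogate; terminal event; truncation by death

## 1 Introduction

In a trial of chronic kidney disease, GFR has two roles. Its slope is the outcome on which treatment is judged, and its level largely determines when kidney failure occurs. The second role justifies the first, but it also biases a comparison of survivors. An effective treatment keeps under observation patients who would have been lost under control.

Wang et al. (2024) address this with a semiparametric joint model (SJM). They combine an additive treatment effect on an unspecified latent trajectory with a Cox model for the event. Their estimator discards the earliest remaining failures in the better arm until the arms have equal survival probabilities. We call this *rank matching*. It descends from the artificial censoring of Lin, Robins and Wei (1996) and Lin and Ying (2003). Its justification is that the untreated trajectory and the rank of the event time have the same joint law in both arms. A good surrogate is supposed to have a different property, namely that the marker history governs the event in the same way in both arms (Prentice, 1989). To our knowledge, the relation between these two properties has not been examined.

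Other approaches do not tell us how rank matching behaves under the second property. Joint models with a marker-dependent hazard (Wulfsohn and Tsiatis, 1997; Wang and Taylor, 2001) and threshold regression (Lee and Whitmore, 2006) usually specify the law of the marker. Aue, Hörmann and Ofner (2026) allow nonparametric coefficients under threshold dropout, within the Gauss–Markov class. Zhao, Stensrud and Wang (2026) identify new estimands using a substitution variable. The trimming bounds of Zhang and Rubin (2003) and Lee (2009) need no marker model and are sharp under their own assumptions (Imai, 2008). However, they give no guarantee on their distance from the truth relative to the size of the effect.

In this paper, we prove that the SJM and a marker-driven event are compatible only if the marker's evolution after time zero adds nothing to the risk (Theorem 1). For threshold events we bound the exaggeration produced by rank matching and obtain new two-sided bounds on the effect (Theorem 2). We show that the constant is the best possible (Theorem 3). For straight-line trajectories with the usual current-value hazard, we show that rank matching always overstates the slope benefit of a beneficial treatment (Theorem 4). The main tool is a log-convexity property of the probability of crossing the threshold.

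## 2 Rank Matching when the Longitudinal Outcome Drives the Terminal Event

### 2.1 Notation and Model

Let $A\in\{0,1\}$ be the randomized treatment, $D$ the time of the terminal event, and $X(s)$ the error-free trajectory under control. The marker is
$$Y(s)=X(s)+A\,g(s),\tag{2.1}$$
where $g$ is continuous and $g(0)=0$. The target is the total slope effect $g(t)/t$ at a fixed visit $t>0$, which equals $\beta$ when $g(s)=\beta s$. A reading is $Y(t)$ plus an independent mean-zero error. Censoring is independent of the other variables given $A$. We write $S_a(s)=P(D>s\mid A=a)$ and $E(V;\mathcal E)=E\{VI(\mathcal E)\}$.

The two-arm SJM assumes a cumulative hazard $\Lambda_0(s)e^{\eta A}$ and
$$(X,\varepsilon)\perp A,\qquad \varepsilon=\log\Lambda_0(D)+\eta A.\tag{2.2}$$
The joint independence in (2.2) is what the derivation of the SJM estimating equation uses. We take $\Lambda_0$ continuous and strictly increasing, with $\Lambda_0(0)=0$.

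We say that the marker *drives* the event on $[0,\tau]$ if
$$P\{D>s\mid Y(\cdot),A\}=G_s(Y)^{\exp(\kappa A)},\qquad 0\le s\le\tau,\tag{2.3}$$
where $G_s$ depends only on the path up to time $s$. This allows an arbitrary history-dependent hazard with a proportional direct effect $\kappa$. With $\kappa=0$ it is Prentice's criterion, together with the usual joint-model convention that the event does not anticipate the marker.

Our main setting is a threshold event. Measure the marker as its distance above a known failure level, and let
$$D=D^\dagger\wedge\inf\{s:Y(s)\le0\}.\tag{2.4}$$
Here $D^\dagger\le\infty$ is a time of death from other causes, unaffected by treatment. It is a function of a baseline latent variable $v$. Given $v$, we allow $X$ to be either

(i) a positive starting value plus a Lévy process without upward jumps, or

(ii) a concave trend, positive at zero, plus a multiple of Brownian motion.

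**Remark 1.** The starting value, drift, volatility, jump law and trend may all depend on $v$, whose distribution is unrestricted. Random intercept and slope models are included. Case (i) permits sudden losses of function, and case (ii) permits accelerating decline. Other-cause death may be arbitrarily associated with these patient characteristics.

### 2.2 Estimation

Suppose treatment delays the event, and give the visit at $t$ its own coefficient. The SJM estimating equation, with ties in the risk score retained, then reduces to a difference of two mean readings at $t$. One is over controls at risk at $t$. The other is over treated patients still at risk at a later time $\hat r$, where $\hat\Lambda_0(\hat r)e^{\hat\eta}\approx\hat\Lambda_0(t)$. The population version is
$$\theta_r(t)=E\{Y(t)\mid D>r,A=1\}-E\{Y(t)\mid D>t,A=0\},\qquad r\ge t.\tag{2.5}$$
We call the matching *exact* if $S_1(r)=S_0(t)$, as it is when the Cox model holds. Under (2.2), exact matching gives $\theta_r(t)=g(t)$. Since the Cox model may fail under (2.4), we allow any $r$ with $S_1(r)>0$ and record the mismatch as $\omega=S_0(t)/S_1(r)$.

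Define
$$F=1-S_0(t),\qquad H(F)=F\log(1/F),\qquad \rho(F)=1+\frac{H(F)}{1-F},$$
$$M_a=E\{Y(t)I(D>t)\mid A=a\},\qquad m_0=M_0/S_0(t),$$
with $H(0)=0$. The function $\rho$ increases from 1 to 2 on $(0,1)$. We propose to accompany (2.5) by
$$\beta_L=\frac{M_1-M_0}{t\{S_1(t)+H(F)\}},\qquad \beta_U=\frac{M_1-M_0}{t\,S_0(t)}.\tag{2.6}$$

To estimate (2.6), replace $S_a(t)$ by its Kaplan–Meier estimate, and $M_a$ by that estimate times the mean reading among patients at risk. Both endpoints are smooth functions of these four statistics. With finite variances and positive probability of being at risk at $t$, the delta method gives root-$n$ asymptotic normality. Measurement error affects neither (2.5) nor (2.6).

### 2.3 Theoretical Properties

Let $\mathcal F_u$ be the $\sigma$-field generated by the path up to time $u$, and let $\mathcal F_{0+}=\bigcap_{u>0}\mathcal F_u$. All proofs are in the Appendix.

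**Theorem 1.** *Suppose (2.1)–(2.3) hold, $\eta\ne0$, and the laws of $X$ and $X+g$ on $[0,\tau]$ have the same null sets. Then each $G_s$, $s\le\tau$, is almost surely equal to an $\mathcal F_{0+}$-measurable function.*

*In particular, let $X(s)=b_0+b_1s+\sigma W(s)$, where $\sigma>0$ is constant and $(b_0,b_1)$ has any law independent of the Brownian motion $W$. Let $g$ be absolutely continuous with square-integrable derivative. Then $G_s$ is a function of the baseline value alone, and $\kappa=0$ is impossible.*

Thus a Brownian marker that carries the whole of a nonzero treatment effect lies outside the SJM. The next result shows how far the estimator can then overstate the benefit.

**Theorem 2.** *Assume the threshold model, stated as condition (C1) in the Appendix.*

*(a) Suppose $g(t)\ge0$ and $g(s)\le s\,g(t)/t$ for $0\le s\le t$. Then $g(t)/t\ge\beta_L$, and for every $r\ge t$ with $S_1(r)>0$,*
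$$\theta_r(t)\le\Big\{1+\frac{H(F)}{S_1(r)}\Big\}g(t)+(\omega-1)m_0.\tag{2.7}$$
*In particular, whenever $S_1(r)\ge S_0(t)$,*
$$\theta_r(t)\le\rho(F)\,g(t)\le 2g(t).\tag{2.8}$$

*(b) If $g(s)=\beta s$ with $\beta>0$, then $0<\beta_L\le\beta\le\beta_U$.*

*(c) In the setting of (b), let $\theta_{\rm Lee}$ be Lee's upper bound. It is the contrast obtained by discarding the treated survivors with the lowest $Y(t)$ until probability $S_0(t)$ remains. Then*
$$\beta t\le\theta_{\rm Lee}\le\rho(F)\,\beta t.$$

The inequalities $\beta\le\beta_U$ and $\beta t\le\theta_{\rm Lee}$ are the familiar consequences of monotone survival. The new content is in the opposite directions.

**Remark 2.** The condition in (a) covers an acute decline followed by a chronic benefit, provided the total effect at $t$ is nonnegative. For a harmful linear effect, interchange the arms. The last term of (2.7) is estimable, so the bound also applies to a misspecified Cox fit.

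**Remark 3.** Baseline covariates can sharpen the bounds. Let $Z$ be a function of $v$, and put $F(Z)=P(D\le t\mid Z,A=0)$. The proof allows $H(F)$ to be replaced throughout by $E[H\{F(Z)\}]$, which is no larger.

For Brownian markers we can compute the bias to first order and show that the constant cannot be lowered.

**Theorem 3.** *Let $g(s)=\beta s$ and $X(s)=x+\mu s+\sigma W(s)$, with random $(x,\mu,\sigma)$ satisfying condition (C2). Put*
$$\zeta=\frac{2X(0)X(t)}{\sigma^2t},\qquad R=1+\frac{E(\zeta e^{-\zeta};\zeta>0)}{1-F}.$$
*As $\beta\downarrow0$, an exact matching time exists and satisfies $r-t=O(\beta)$. For any $r\ge t$ with $r-t=O(\beta)$,*
$$\theta_r(t)=R\,\beta t+(\omega-1)m_0+o(\beta).\tag{2.9}$$
*Moreover, $\beta_L/\beta\to R/\rho(F)$ and $\beta_U/\beta\to R$, whereas Lee's lower bound divided by $\beta$ tends to $-\infty$.*

*Always $1<R\le\rho(F)$. Among models satisfying (C2) with any given $F\in(0,1)$, the infimum of $R$ is $1$ and the supremum is $\rho(F)$.*

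Exact matching therefore exaggerates every sufficiently small benefit in this class. Neither (2.8) nor either endpoint in (2.6) can be improved by a factor depending only on $F$. For small effects, Lee's lower bound does not establish even the sign of the effect, while $\beta_L$ recovers its order of magnitude.

**Remark 4.** The restriction on jumps cannot be dropped. If upward jumps are allowed, $\theta_r(t)/(\beta t)$ is unbounded under exact matching, even with $F$ and $\beta$ fixed. Also, rank matching has no guarantee from below. Under (C1), exact matching can give an arbitrarily negative contrast when $\beta>0$. Both examples are in the Appendix. The second is a reason to report (2.6), which always has the correct sign under a linear effect.

## 3 Rank Matching with a Current-Value Hazard for the Terminal Event

Theorem 1 places no restriction on straight-line trajectories, because an arbitrarily short initial segment determines the whole line. We therefore treat the standard current-value model directly. Let $X(s)=b_0+b_1s$ and $g(s)=\beta s$, with $(b_0,b_1)$ independent of $A$. Given $(b_0,b_1,A)$, let the hazard be
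$$\lambda(s)\exp\{\kappa A-\gamma Y(s)\},\qquad\gamma>0,\tag{3.1}$$
where $\lambda$ is positive and locally integrable.

**Theorem 4.** *Let $(b_0,b_1)$ have any joint law with $b_1$ integrable and nondegenerate. Suppose $\beta\ge0\ge\kappa$, not both zero, and $S_1(r)=S_0(t)$. Then*
$$E\{Y(t)-Y(0)\mid D>r,A=1\}-E\{Y(t)-Y(0)\mid D>t,A=0\}>\beta t.$$

Under (2.2) the two sides would be equal, so these models also lie outside the SJM. The theorem holds at every effect size and includes $\beta=0$. A treatment that lowers the hazard and leaves the marker unchanged thus appears to improve the slope.

## 4 Numerical Study

For fixed $(x,\mu,\sigma)$, the quantities in Theorem 3 have closed forms. Put $u=x/(\sigma\sqrt t)$ and $w=\mu\sqrt t/\sigma$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then
$$F=\Phi(-u-w)+e^{-2uw}\Phi(w-u),$$
$$R=1+\frac{2u\,e^{-2uw}\{\phi(w-u)+(w-u)\Phi(w-u)\}}{1-F}.$$
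Table 1 evaluates these formulas; no simulation is involved.

| $u$ | $w$ | $F$ | $R$ | $\rho(F)$ |
|---:|---:|---:|---:|---:|
| 3.0 | −2 | 0.205 | 1.07 | 1.41 |
| 2.0 | −1 | 0.232 | 1.11 | 1.44 |
| 1.0 | 0 | 0.317 | 1.24 | 1.53 |
| 0.5 | 1 | 0.321 | 1.38 | 1.54 |
| 0.2 | 3 | 0.301 | 1.48 | 1.52 |
| 0.5 | 0 | 0.617 | 1.52 | 1.78 |

Table 1: First-order exaggeration factor $R$ and its sharp upper bound $\rho(F)$.

The exaggeration is modest when a steady downward trend causes most events. It approaches the bound when events arise from early fluctuations in patients who would otherwise have recovered. As an example of the width of (2.6), survival probabilities $S_0(t)=0.70$ and $S_1(t)=0.75$ give $\beta_U/\beta_L=1.59$.

## 5 Discussion

Rank matching assumes that the treated survivors who fail next are comparable to the patients whom treatment has kept alive. For a Brownian marker and a small effect, the first group is essentially at the threshold. The second group came close to the threshold earlier and has had time to move away. Theorem 2 limits the size of this discrepancy using only the control-arm event probability. For example, if 30% of controls have had the event, a population benefit obtained by exact matching, divided by 1.52, is a lower bound on the true benefit under (C1).

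The results also bear on the validation of surrogates across trials. In Theorem 4, a clinical benefit by itself creates an apparent slope benefit. Agreement between rank-matched slope effects and hazard ratios may therefore be partly produced by the estimator.

Several limitations remain. Theorem 2 assumes an additive effect common to all patients, a known threshold, and no treatment effect on other-cause death. It concerns the total slope at a visit, and does not automatically extend to a pooled regression slope with a free intercept. Its sharpness concerns the constants: we do not claim that (2.6) is the identified set when whole trajectories are available. We have not reanalyzed the RENAAL trial studied by Wang et al. (2024).

## Appendix

Theorems 2 and 3 use the following conditions.

**(C1)** Equations (2.1) and (2.4) hold, $A\perp(v,X)$, $D^\dagger$ is a function of $v$, $0<F<1$, and $M_0<\infty$. For almost every $v$, the conditional law of $X$ has one of two forms:

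(i) $X(s)=x+L(s)$, where $x>0$ and $L$ is a Lévy process without positive jumps;

(ii) $X(s)=f(s)+\sigma W(s)$, where $f$ is continuous and concave, $f(0)>0$, $\sigma\ge0$, and $W$ is standard Brownian motion.

**(C2)** Condition (C1) holds with $D^\dagger=\infty$, $v=(x,\mu,\sigma)$ and $X(s)=x+\mu s+\sigma W(s)$, where $W\perp v$. Also $E(x^4+\mu^4)<\infty$, and $\sigma$ is bounded above and away from zero.

Paths are right-continuous with left limits. Under (C1) they have no upward jumps, so they attain their minima on compact intervals.

### Proof of Theorem 1

Interchanging the arms if necessary, take $\eta<0$. Let $P_0$ and $P_1$ be the laws of $X$ and $X+g$. Fix $s\in(0,\tau]$ and put $s_k=\Lambda_0^{-1}\{e^{k\eta}\Lambda_0(s)\}$, so that $s_0=s$ and $s_k\downarrow0$.

The event $\{\varepsilon>\log\Lambda_0(s_{k+1})\}$ is $\{D>s_k\}$ in the treated arm and $\{D>s_{k+1}\}$ in the control arm. By (2.2), its conditional probability given $X$ is the same function in both arms. Hence (2.3) gives
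$$G_{s_k}(y)^{\exp(\kappa)}=G_{s_{k+1}}(y-g)\qquad\text{for }P_1\text{-almost every path }y.$$
Since $P_0$ and $P_1$ are equivalent, translation by $\pm g$ preserves their null sets. We may therefore compose these identities. For almost every $y$ and all $k$,
$$G_s(y)=G_{s_k}(y-kg)^{\exp(-k\kappa)}.$$
The right side is $\mathcal F_{s_k}$-measurable, so its limit superior is an $\mathcal F_{0+}$-measurable version of $G_s$.

In the Brownian case, the Cameron–Martin theorem shows that $P_0$ and $P_1$ are both equivalent to the law of $b_0+\sigma W$. Under that law, Blumenthal's zero–one law makes every $\mathcal F_{0+}$-measurable function almost surely a function of $y(0)$. Because $g(0)=0$, taking $\kappa=0$ would give $S_1=S_0$ on $[0,\tau]$. This contradicts $\eta\ne0$. ∎

### Two lemmas

Lemma 1 is a version, for finitely many jumps, of the Pollaczek–Khinchine ladder-height expansion (Asmussen and Albrecher, 2010). Crossing probabilities of this kind are classical; see Takács (1967) and Lefèvre and Picard (2023). What we need is the sign of the coefficients, so we give a direct proof.

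**Lemma 1.** *Fix $x>0$ and $a_1,\dots,a_n>0$. For $c>0$, let $U_1,\dots,U_n$ be independent and uniform on $(0,c)$. There are constants $d_k\ge0$, not depending on $c$, such that*
$$P\Big[\min_{0\le u\le c}\Big\{x+u-\sum_i a_iI(U_i\le u)\Big\}\le0\Big]=\sum_{k=1}^n d_kc^{-k}\qquad\text{whenever }x+c>\sum_i a_i.$$

*Proof.* For $J\subseteq\{1,\dots,n\}$ write $a_J=\sum_{i\in J}a_i$. Define $q_\emptyset(z)=I(z\le0)$ and, for $J\neq\emptyset$,
$$q_J(z)=I(z>0)\sum_{i\in J}\int_{z-a_i}^{z}q_{J\setminus i}(z')\,dz'.$$
By induction, $q_J$ is bounded and nonnegative, vanishes for $z>a_J$, and is Lipschitz on $(0,\infty)$. For $w>0$ put
$$Q_K(z,w)=\sum_{J\subseteq K}w^{-|J|}q_J(z).$$
Then $Q_K=1$ for $z\le0$ and $Q_K=0$ for $z>a_K$. For almost every $z>0$,
$$\partial_zQ_K=w^{-1}\sum_{i\in K}\{Q_{K\setminus i}(z,w)-Q_{K\setminus i}(z-a_i,w)\},$$
$$-\partial_wQ_K=w^{-1}\sum_{i\in K}\{Q_K(z,w)-Q_{K\setminus i}(z,w)\}.$$
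Let $k=|K|\ge1$, $z>0$ and $z+w>a_K$. Adding the two identities gives, for almost every $u\in(0,w)$,
$$\frac{d}{du}\big\{(w-u)^kQ_K(z+u,w-u)\big\}=-(w-u)^{k-1}\sum_{i\in K}Q_{K\setminus i}(z+u-a_i,w-u).$$
The expression in braces vanishes for $u$ near $w$, because then $z+u>a_K$. Integrating,
$$Q_K(z,w)=\sum_{i\in K}\int_0^w\frac{(w-u)^{k-1}}{w^k}\,Q_{K\setminus i}(z+u-a_i,w-u)\,du.\tag{A.1}$$

Let $\psi_K(z,w)$ be the crossing probability with starting value $z$, horizon $w$ and jumps indexed by $K$. Set it equal to 1 for $z\le0$. Conditioning on the index and time of the first jump shows that $\psi_K$ also satisfies (A.1). The arguments on the right of (A.1) sum to $z+w-a_i>a_{K\setminus i}$, and $\psi_\emptyset=Q_\emptyset$. Induction on $|K|$ therefore gives $\psi_K=Q_K$ whenever $z+w>a_K$. Take $d_k=\sum_{|J|=k}q_J(x)$. ∎

Let $D^b$ be the event time (2.4) for the path $X(s)+bs$. For $\beta\geq0$ we have $D^\beta\ge D^0$. The patients with $D^0\le t<D^\beta$ are those whom treatment keeps event-free to time $t$.

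**Lemma 2.** *Under (C1), for every $\beta\ge0$,*
$$E\{X(t)^+;\,D^0\le t<D^\beta\}\le\beta t\,H(F).\tag{A.2}$$

*Proof.* The function $H$ is concave and nonnegative on $[0,1]$. By Jensen's inequality, it suffices to prove (A.2) given $v$, with $F$ replaced by the conditional event probability. The left side is zero if $D^\dagger\le t$, so assume $D^\dagger>t$. Write $h=\beta t$, and take $h>0$.

*Step 1: reduction to log-convexity.* Suppose we can condition on a $\sigma$-field that determines $y=X(t)$ and has the following property. When $y>0$, the conditional probabilities of $D^0\le t$ and $D^\beta\le t$ are $p(y)$ and $p(y+h)$, where $p:(0,\infty)\to[0,1]$ is log-convex or identically zero.

In the log-convex case, convexity and $\log p\le0$ give
$$\log p(y)\le\frac{y}{y+h}\log p(y+h).$$
Thus $p(y+h)\ge p(y)^{1+h/y}$. Using $1-e^{-z}\le z$,
$$y\{p(y)-p(y+h)\}\le y\,p(y)\{1-p(y)^{h/y}\}\le h\,H\{p(y)\}.$$
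If $p\equiv0$ or $y\le0$, the contribution to the left side of (A.2) is zero. Taking expectations and applying Jensen's inequality again proves (A.2).

*Step 2: compound Poisson paths.* Let $L$ have drift $\mu$ and negative jumps at a finite rate. If $\mu\le0$, the path is nonincreasing and the left side of (A.2) is zero.

Otherwise, condition on the number of jumps in $[0,t]$ and their magnitudes $a_i$. The jump times are independent and uniform. Put $c_0=\sum_i a_i-x$, so that $y=\mu t-c_0$. If $c_0\le0$, crossing has probability zero in both arms. If $c_0>0$, rescale time by the drift in each arm and apply Lemma 1. This gives
$$p(y)=\sum_kd_k(y+c_0)^{-k},\qquad y>0.$$
A sum of log-convex functions is log-convex, so Step 1 applies.

*Step 3: general paths of type (i).* Construct processes $L_n$ of the kind in Step 2 as follows. Keep the jumps of $L$ below $-1/n$, with the drift and compensation in its Lévy–Khintchine formula. Replace its Gaussian part, of variance $\sigma^2$, by compensated jumps of size $-1/n$ at rate $\sigma^2n^2$. The characteristic exponents converge, so $L_n(1)\to L(1)$ in law.

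For Lévy processes, convergence in law at time 1 implies convergence in law in Skorokhod space (Jacod and Shiryaev, 2003, Corollary VII.3.6). Since $L$ is almost surely continuous at $t$, the triple
$$\Big(L_n(t),\ \min_{s\le t}L_n(s),\ \min_{s\le t}\{L_n(s)+\beta s\}\Big)$$
converges in law to the corresponding triple for $L$.

Suppose first that $P\{x+\min_{s\le t}L(s)=0\}=0$. Then the crossing probabilities $F_n$ converge to $F$. The function
$$(z_1,z_2,z_3)\mapsto(x+z_1)^+\,I(x+z_2<0<x+z_3)$$
is nonnegative and lower semicontinuous. The portmanteau theorem therefore passes (A.2) to the limit.

At most countably many $x$ are excluded. For such an $x$, let $x'\uparrow x$ through the other values. The indicators $I(x'+z_2\le0)$ and $I(x'+z_3>0)$ converge pointwise to their values at $x$. Fatou's lemma and the continuity of $H$ give (A.2).

*Step 4: paths of type (ii).* If $\sigma=0$, concavity shows that $X(t)>0$ implies $D^0>t$, and there is nothing to prove. Let $\sigma>0$. For $0<s\le t$ put $u=t/s-1$, and write
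$$\frac ts\{X(s)+\beta s\}=X(t)+h+\ell(u)-B(u),$$
where
$$\ell(u)=(1+u)f\Big(\frac t{1+u}\Big)-f(t),\qquad B(u)=\sigma\Big\{W(t)-\frac tsW(s)\Big\}.$$
The function $\ell$ is concave, being a perspective of $f$ minus a constant, and $\ell(0)=0$. A covariance calculation shows that $B$ is a Brownian motion with variance $\sigma^2t$ per unit of $u$, independent of $X(t)$.

Let $T_y$ be the first time that $B-\ell$ reaches $y$. Given $X(t)=y>0$, the two crossing probabilities are $p(y)$ and $p(y+h)$, where $p(y)=P(T_y<\infty)>0$. For $\delta>0$ define
$$\chi(u)=P\{B(w)-\ell(u+w)+\ell(u)\ge\delta\text{ for some }w\ge0\}.$$
Concavity of $\ell$ makes $\chi$ nondecreasing. The strong Markov property gives $p(y+\delta)=E\{\chi(T_y);T_y<\infty\}$. Hence
$$\begin{aligned}p(y+2\delta)&=E\{\chi(T_{y+\delta});T_{y+\delta}<\infty\}\ge E\{\chi(T_y);T_{y+\delta}<\infty\}\\&=E\{\chi(T_y)^2;T_y<\infty\}\ge p(y+\delta)^2/p(y),\end{aligned}$$
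where the last step is the Cauchy–Schwarz inequality. So $\log p$ is midpoint convex. It is monotone and therefore convex, and Step 1 applies. ∎

### Proof of Theorem 2

Put $\beta=g(t)/t$. Since $g(s)\le\beta s$ on $[0,t]$, a treated patient with $D>t$ also has $D^\beta>t$. Let $\mathcal E$ be any subset of the treated survivors at $t$, possibly randomized, and let $\pi=P(\mathcal E\mid A=1)$. By randomization and Lemma 2,
$$\begin{aligned}E\{Y(t)I(\mathcal E)\mid A=1\}&\le\pi g(t)+E\{X(t)^+;D^\beta>t\}\\&\le M_0+\{\pi+H(F)\}g(t).\end{aligned}\tag{A.3}$$

Taking $\mathcal E=\{D>t\}$ gives $g(t)/t\ge\beta_L$. Taking $\mathcal E=\{D>r\}$, dividing by $S_1(r)$ and subtracting $m_0$ gives (2.7). If $S_1(r)\ge S_0(t)$, then $\omega\le1$, and (2.8) follows because $m_0>0$.

Now let $g(s)=\beta s$ with $\beta>0$. The set $\{D^0>t\}$ is contained in $\{D^\beta>t\}$, has probability $S_0(t)$, and has mean treated value $m_0+\beta t$. The remaining treated survivors have $Y(t)>0$. Therefore $M_1-M_0\ge\beta tS_0(t)$, which completes (b).

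Lee's subset has the largest mean among subsets of treated survivors with probability $S_0(t)$, so $\theta_{\rm Lee}\ge\beta t$. Applying (A.3) to that subset gives the other half of (c).

For Remark 3, average the conditional form of Lemma 2 first given $Z$ and then over $Z$. ∎

### Proof of Theorem 3

Given $v$ and $Y(t)=y$, the reflection principle gives the survival probability
$$k(y)=1-\exp\{-2xy^+/(\sigma^2t)\},$$
whatever the drift. Thus $M_1=E\varphi\{X(t)+\beta t\}$, where $\varphi(y)=yk(y)$. For $z=2xy/(\sigma^2t)>0$ we have $\varphi'(y)=1-e^{-z}+ze^{-z}\le2$, and $\varphi'=0$ otherwise. Also $k$ is Lipschitz with constant $2x/(\sigma^2t)$. Dominated convergence gives
$$M_1-M_0=(1-F)R\,\beta t+o(\beta),\qquad S_1(t)-S_0(t)=c_1\beta+o(\beta),\tag{A.4}$$
where $c_1=E(2x\sigma^{-2}e^{-\zeta};\zeta>0)>0$. The limits of $\beta_L/\beta$ and $\beta_U/\beta$ follow.

Given $v$, the treated event time has density
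$$x(2\pi\sigma^2s^3)^{-1/2}\exp[-\{x+(\mu+\beta)s\}^2/(2\sigma^2s)].$$
This is bounded below by a positive constant for $s\in[t,2t]$, $\beta\in[0,1]$ and $v$ in a compact set of positive probability. Together with (A.4), this shows that an exact matching time exists for small $\beta$ and that $r-t=O(\beta)$.

Now let $r\ge t$ satisfy $r-t=O(\beta)$, and put $N=E\{Y(t)I(t<D\le r)\mid A=1\}$. By (2.5),
$$\theta_r(t)-(\omega-1)m_0=\frac{M_1-M_0-N}{S_1(r)}.\tag{A.5}$$
Given $v$, the subprobability density of $Y(t)$ on $\{D>t\}$ is at most $Cxy$ for a constant $C$. A survivor fails by $r$ only if $Y(t)\le V$, where $V=Y(t)-\min_{t\le s\le r}Y(s)$. Given $v$, the variable $V$ is independent of the path up to $t$. Brownian scaling and the moment conditions give
$$N\le CE(xV^3)=O(\beta^{3/2}),\qquad S_1(t)-S_1(r)\le CE(xV^2)=O(\beta).$$
Substituting these and (A.4) into (A.5) proves (2.9).

Lee's lower bound discards probability $S_1(t)-S_0(t)$ from the top of the distribution of treated survivors. That distribution is unbounded above. For any fixed $\nu$, all discarded values therefore exceed $\nu$ once $\beta$ is small. By (A.4), the limit superior of the bound divided by $\beta$ is at most $Rt-\nu c_1/(1-F)$. Since $\nu$ is arbitrary, the ratio tends to $-\infty$.

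Finally, put $p=e^{-\zeta}\wedge1$. Then $F=Ep$ and $(1-F)(R-1)=EH(p)$. So $R>1$, and Jensen's inequality gives $R\le\rho(F)$.

To approach the supremum, take $\mu=1$, a constant $\sigma\downarrow0$, and $x=\sigma^2z_\sigma/2$. The event probability decreases continuously from 1 to 0 as $z_\sigma$ increases, so we can choose $z_\sigma$ to make it exactly $F$. Since $\zeta=z_\sigma X(t)/t$, the event probability at a fixed value $z$ tends to $e^{-z}$. By monotonicity, $z_\sigma\to\log(1/F)$. Hence $p\to F$ in probability and $R\to\rho(F)$.

To approach the infimum, take $x=1$, $\mu\in\{0,-2/t\}$ and $\sigma\downarrow0$, with mixing weights chosen to give event probability $F$. Then $H(p)\to0$ in probability, so $R\to1$. ∎

### Proof of Theorem 4

Since $S_1(t)>S_0(t)$, we have $r>t$. Given $(b_0,b_1)$, the control cumulative hazard at $t$ minus the treated cumulative hazard at $r$ equals $e^{-\gamma(b_0+b_1t)}\xi(b_1)$, where
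$$\xi(b)=\int_0^t\lambda(s)(1-e^{\kappa-\gamma\beta s})e^{\gamma b(t-s)}ds-\int_t^r\lambda(s)e^{\kappa-\gamma\beta s}e^{-\gamma b(s-t)}ds.$$
The function $\xi$ is continuous and strictly increasing from $-\infty$ to $\infty$. Let $b^*$ be its zero, which does not depend on $b_0$. Then
$$\delta=P(D>r\mid b_0,b_1,A=1)-P(D>t\mid b_0,b_1,A=0)$$
has the sign of $b_1-b^*$. Exact matching gives $E\delta=0$. The contrast in the theorem therefore equals
$$\beta t+\frac{t\,E\{(b_1-b^*)\delta\}}{S_0(t)}.$$
The second term is positive because $b_1$ is nondegenerate. ∎

### Examples for Remark 4

In both examples $t=1$ and $D^\dagger=\infty$.

*Upward jumps.* Take $\beta=1/4$ and $\nu\ge3$. Half of the patients have $X(s)=x-s$, with $x$ uniform on $(0,2)$. The others have $X(s)=1/2-s+\nu\Pi(s)$, where $\Pi$ is a unit-rate Poisson process.

Treatment keeps the patients in the second group whose first jump falls in $(1/2,2/3)$ event-free to time 1. Each of them has $Y(1)\ge\nu-1$. In total,
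$$S_1(1)-S_0(1)=\tfrac12\big(\tfrac18+e^{-1/2}-e^{-2/3}\big)<\tfrac18.$$
On $(1,2)$, treated events come only from the first group and have density $3/16$. So the exact matching time is less than 2, and every discarded patient has $Y(1)<1$. None of these probabilities depends on $\nu$. By (A.5), $\theta_r(1)\to\infty$ as $\nu\to\infty$.

*Reversal of sign.* Take $\beta=1$ and $\nu>1$. Half of the patients have $X(s)=1/2-s$. The others have $X(s)=\nu(U-s)$, with $U$ uniform on $(1,2)$. Condition (C1) holds.

The control survivors at time 1 are the second group, with mean $\nu/2$. The treated survivors at $r=2\nu/(\nu-1)$ are the first group, whose marker stays at $1/2$. The matching is exact, and $\theta_r(1)=(1-\nu)/2$, which tends to $-\infty$ as $\nu\to\infty$. In contrast, (2.6) gives $\beta_L\approx0.56$ and $\beta_U=1.5$ for every $\nu$.
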